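\documentclass[11pt,fleqn]{article}
\usepackage{amsfonts, amssymb, amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\noi}{\medskip\noindent}
\newcommand{\eprf}{\hfill\vrule height7pt width4pt depth1pt}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\aqc}{\alpha_{\mathrm{qc}}}
\newcommand{\Aqc}{A_{\mathrm{qc}}}
\newcommand{\Rqc}{R_{\mathrm{qc}}}
\newcommand{\tr}{\mathrm{tr}}

\title{On the Gilbert--Varshamov bound for codes assisted by commuting-operator entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samorodnitsky's proof of the OpenAI whole-cube bound remains valid if the indicator function of a code is allowed to take projections as its values. Such objects are zero-error codes for a sender and a receiver who share entanglement, in the (possibly infinite-dimensional) commuting-operator model. We show that these assisted binary codes can be exponentially larger than the Gilbert--Varshamov bound, at every relative distance $0 < \delta < \frac12$. As $\delta \to 0$, the leading term of their redundancy is at most $\frac78$ of the Gilbert--Varshamov one. This follows from a theorem on graphs with few short cycles. The same theorem shows that, in this model, Hoffman's eigenvalue bound on independent sets is attained up to an absolute constant factor in random regular graphs of fixed degree. We make no claim about ordinary codes or about finite-dimensional entanglement.
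\end{abstract}

\section{Introduction}

\noindent This paper uses functions with positive semidefinite values to construct codes, rather than to bound them. In \cite{Sam26}, Samorodnitsky extended the method of \cite{FT} to such functions, and traced the whole-cube bound of \cite{OpenAI} to a single fact: the product of two positive semidefinite matrices has a nonnegative trace. He applies this fact to an auxiliary function on the cube. It can equally be applied to the indicator function of the code, so that the argument bounds a wider class of objects, namely codes assisted by entanglement. We ask how large these can be. {\it Our contribution} is a construction of assisted codes which exceed the Gilbert--Varshamov rate at every relative distance. The operators we construct act on a Hilbert space which may be infinite-dimensional.

\noi Let $A(n,d)$ be the largest size of a binary code of length $n$ and minimum distance $d$, and let $R(\delta) = \limsup_n \frac1n \log_2 A(n, \lfloor \delta n \rfloor)$. The upper bounds on $R(\delta)$ were recently improved in \cite{OpenAI, AG, GJL}, and the exact exponent of the linear programming bound was found in \cite{Salmon}. To our knowledge, the best lower bound is still that of Gilbert and Varshamov, $R(\delta) \ge 1 - H(\delta)$, where $H$ is the binary entropy function.

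\noi A {\it tracial algebra} is a unital $*$-algebra of bounded operators on a Hilbert space, with a linear functional $\tau$ such that $\tau(I) = 1$, $\tau(XY) = \tau(YX)$, and $\tau(X^*X) \ge 0$. An {\it assisted independent set} of size $M$ in a finite graph $G$ is a family of orthogonal projections $P_{i,x}$ in a tracial algebra, indexed by $1 \le i \le M$ and by the vertices $x$ of $G$, such that
\begin{equation}
\label{eq:def}
\sum_x P_{i,x} = I ~\text{ for all } i, \qquad P_{i,x} P_{j,y} = 0 ~\text{ if } i \ne j \text{ and } x, y \text{ are equal or adjacent}.
\end{equation}
Let $\aqc(G)$ be the largest such $M$. Commutative algebras give the usual independence number $\alpha(G)$. Matrix algebras give the quantum independence number of \cite{MR}. General tracial algebras correspond to the commuting-operator model of entanglement \cite{PSSTW}. We write $\Aqc(n,d)$ for $\aqc$ of the graph on $\cube$ which joins distinct points at distance less than $d$, and set
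\[
\Rqc(\delta) ~=~ \limsup_{n \to \infty} \frac1n \log_2 \Aqc(n, \lfloor \delta n \rfloor).
\]

\noi Such a family is used for communication as in \cite{CLMW}. Complete the algebra to a Hilbert space under the inner product $\tau(X^*Y)$, and let the two parties share the unit vector $I$. The sender acts by right multiplications and the receiver by left multiplications. To send the message $i$, the sender performs the measurement $\{P_{i,x}\}_x$ and transmits the outcome $x \in \cube$. The state is now proportional to $P_{i,x}$. An adversary changes fewer than $d/2$ bits, producing $y$. By (\ref{eq:def}), the projections $\sum_{x':\, |x'+y| < d/2} P_{j,x'}$, $1 \le j \le M$, are mutually orthogonal, and the one with $j = i$ fixes the state. So the receiver finds $i$ with certainty. Only $n$ classical bits are transmitted. Since no error is allowed, shared randomness alone gives no advantage over ordinary codes.

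\noi The Gilbert--Varshamov bound is an instance of Tur\'an's bound $\alpha(G) \ge \frac{N}{\Delta+1}$ for a graph with $N$ vertices and average degree at most $\Delta$. Our main result improves on it for $\aqc$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c > 0$ for which the following holds. Let $G$ be a graph with $N$ vertices and average degree at most $\Delta$, and let $1 \le f \le \Delta$. Assume that $N \ge \Delta f^{12}$, and that for each $3 \le \ell \le 10$ the graph has at most $N (\Delta/f)^{\ell-1}$ cycles of length $\ell$. Then
\[
\aqc(G) ~\ge~ c \sqrt{f} \cdot \frac{N}{\Delta}.
\]
\end{theorem}

\noi For ordinary independent sets, the corresponding gain is of order $\log f$. This goes back to \cite{AKS}, and it is the source of the improvement of the Gilbert--Varshamov bound by a factor of order $n$ in \cite{JV}. Entanglement is known to help in zero-error communication over some specially structured graphs \cite{CLMW, LMMOR}. Those examples, unlike ours, are finite-dimensional.

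\noi In the Hamming cube $f$ can be taken exponentially large. For $0 < \delta < \frac12$, let
\[
H_\ell(\delta) ~=~ \min_{0 < \theta \le 1} \log_2 \frac{(1+\theta)^\ell + (1-\theta)^\ell}{2\, \theta^{\ell \delta}},
\]
\[
\eta(\delta) ~=~ \min\left\{ \frac{1 - H(\delta)}{24}, ~~ \min_{3 \le \ell \le 10} \frac12 \left( H(\delta) - \frac{H_\ell(\delta)}{\ell - 1} \right) \right\}.
\]

\begin{corollary}
\label{cor:codes}
For every $0 < \delta < \frac12$ we have $\eta(\delta) > 0$ and
\[
\Rqc(\delta) ~\ge~ 1 - H(\delta) + \eta(\delta).
\]
As $\delta \to 0$, this gives $\Rqc(\delta) \ge 1 - \frac78\, \delta \log_2 \frac{1}{\delta} - O(\delta)$.
\end{corollary}

\noi For example, $\Rqc(0.11) > 0.52$, while $1 - H(0.11) < 0.5001$. In the Gilbert--Varshamov bound the coefficient of $\delta \log_2 \frac1\delta$ is $1$, and in the Hamming bound it is $\frac12$.

\noi The volume bound for spherical codes is exceeded in the same way.

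\begin{corollary}
\label{cor:sphere}
Let $0 < \rho < 1$, and let $\sigma_n$ be the normalized measure of a cap $\{y : \langle x,y \rangle > \rho\}$ on the unit sphere in $\mathbb{R}^n$. There is $b = b(\rho) > 0$ such that for all large $n$, some finite set of unit vectors in $\mathbb{R}^n$, with distinct $x$ and $y$ adjacent when $\langle x,y \rangle > \rho$, has an assisted independent set of size at least $2^{bn} / \sigma_n$.
\end{corollary}

\noi Spectral upper bounds continue to hold in the assisted setting. This principle is not new (see \cite{Beigi, CMRSSW}), and we record the two cases which concern us.

\begin{proposition}
\label{pro:upper}
\begin{enumerate}
\item Let $B \subseteq \cube$ be connected. Suppose its adjacency matrix has largest eigenvalue $\lambda_1$, and a positive eigenvalue $\lambda$ of multiplicity $m$ with $\lambda^2/\lambda_1 \ge n - 2d + 1$. Then $\Aqc(n,d) \le 2d\,|B|/m$. Hence, as in \cite{Sam26}, $\Rqc$ satisfies the whole-cube bound.
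\item If $G$ is $\Delta$-regular, with $\Delta \ge 1$, and has $N$ vertices and least eigenvalue $-\lambda$, then $\aqc(G) \le \frac{\lambda}{\Delta + \lambda} \cdot N$.
\end{enumerate}
\end{proposition}

\noi The second of these, Hoffman's bound, shows that the factor $\sqrt f$ in Theorem~\ref{thm:main} is optimal.

\begin{corollary}
\label{cor:random}
Fix $\Delta \ge 3$, and let $G$ be a uniformly random $\Delta$-regular graph on $N$ vertices. With probability tending to $1$ as $N \to \infty$,
\[
c \cdot \frac{N}{\sqrt{\Delta}} ~\le~ \aqc(G) ~\le~ 2 \cdot \frac{N}{\sqrt{\Delta}}.
\]
The lower bound holds for every $\Delta$-regular graph with girth at least $11$ and $N \ge \Delta^{13}$.
\end{corollary}

\noi For comparison, the random graph has $\alpha(G) \le \frac{2 \ln \Delta}{\Delta} \cdot N$ with probability tending to $1$ \cite{Bollobas}.

\noi {\bf Discussion: what do the spectral bounds measure?}

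\noi In a random regular graph of large degree, the eigenvalue bound is far from the independence number. Corollary~\ref{cor:random} accounts for this gap up to a constant factor: the bound is the right answer to the assisted problem. For codes, the optimum of the linear program is known to exceed the Gilbert--Varshamov rate \cite{Sam01}, but a solution of that program is only a formal distance distribution. Corollary~\ref{cor:codes} realizes a part of the excess by a communication scheme. Consequently, a proof that $R(\delta) = 1 - H(\delta)$, for even one $0 < \delta < \frac12$, must contain a step which fails for projection-valued codes.

\noi We leave two questions open. The first is whether $\Rqc(\delta)$ equals the linear programming exponent. The second is whether Theorem~\ref{thm:main} holds with matrices. It would suffice to find a finite quotient of the group $\Gamma$ of Section~\ref{sec:proofs} in which the element $J$ stays nontrivial. We do not know whether one exists, and in general commuting-operator correlations cannot be approximated by finite-dimensional ones \cite{JNVWY}.

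\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:codes}}

\noindent Let $G$ be the graph defining $\Aqc(n, \lfloor \delta n \rfloor)$. It has $N = 2^n$ vertices, and its degree is at most $\Delta = 2^{n H(\delta)}$. For $0 < \theta \le 1$, its adjacency matrix is bounded entrywise by $\theta^{-\delta n} T_\theta$, where $T_\theta(x,y) = \theta^{|x+y|}$. The matrix $T_\theta$ is the $n$-th tensor power of a $2 \times 2$ matrix with eigenvalues $1 \pm \theta$. Hence the number of cycles of length $\ell$ in $G$ is at most
\[
\min_\theta ~\theta^{-\ell \delta n}\, \tr\left(T_\theta^\ell\right) ~=~ N \cdot 2^{n H_\ell(\delta)}.
\]

\noi We claim that $H_\ell(\delta) < (\ell-1) H(\delta)$ for $\ell \ge 3$, which gives $\eta(\delta) > 0$. Let $X = (X_1,\ldots,X_\ell)$ be a random binary string of even weight, chosen with probability proportional to $\theta^{|X|}$. The normalizing constant is $\frac12\left((1+\theta)^\ell + (1-\theta)^\ell\right)$. The common expectation of the $X_j$ tends to $0$ as $\theta \to 0$ and is $\frac12$ at $\theta = 1$, so it equals $\delta$ for some $0 < \theta < 1$. For this $\theta$, the logarithm in the definition of $H_\ell(\delta)$ is the entropy of $X$, which is also the entropy of $(X_1,\ldots,X_{\ell-1})$. These $\ell - 1$ bits are not independent. Indeed, given $X_j = 0$ for all $3 \le j \le \ell - 1$, the four values of $(X_1,X_2)$ have probabilities proportional to $1, \theta^2, \theta^2, \theta^2$, and this is not a product distribution. So the entropy is smaller than $(\ell-1) H(\delta)$, as claimed.

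\noi Take $f = 2^{2 \eta(\delta) n}$. Since $H_\ell(\delta) \ge 0$, we have $1 \le f \le \Delta$. The definition of $\eta$ gives $N \ge \Delta f^{12}$, and $2^{n H_\ell(\delta)} \le (\Delta/f)^{\ell-1}$ for $3 \le \ell \le 10$. By Theorem~\ref{thm:main}, for every $n$,
\[
\Aqc(n, \lfloor \delta n \rfloor) ~\ge~ c \cdot 2^{n\left(1 - H(\delta) + \eta(\delta)\right)}.
\]

\noi For small $\delta$, the choice $\theta = \sqrt{\delta}$ gives $H_\ell(\delta) \le \frac{\ell}{2}\, \delta \log_2 \frac1\delta + O(\delta)$. We also have $H(\delta) = \delta \log_2 \frac1\delta + O(\delta)$ and $\frac{\ell}{2(\ell-1)} \le \frac34$. Hence $\eta(\delta) \ge \frac18\, \delta \log_2 \frac1\delta - O(\delta)$, which is the last claim of the corollary. For the example $\delta = 0.11$, take $\theta = \frac14$ for $\ell \le 5$ and $\theta = \frac18$ for $6 \le \ell \le 10$. This gives $H_\ell(\delta)/(\ell-1) < 0.458$ in all cases, while $0.4999 < H(\delta) < 0.5$. So $\eta(0.11) > 0.02$.
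\eprf

\subsection{Proofs of Corollaries~\ref{cor:sphere} and~\ref{cor:random}}

\noindent We start with the sphere. Choose $\epsilon > 0$ with $\rho + 2\epsilon < 1$ and $(\rho+\epsilon)(\rho+2\epsilon) + \epsilon < \rho$. Let $x_0, x_1, \ldots, x_9$ be a walk in which $x_{j+1}$ is uniform in the cap around $x_j$. Write $x_{j+1} = r x_j + \sqrt{1-r^2}\, u$, where $u$ is a uniform unit vector orthogonal to $x_j$. For fixed $0 < t < 1$, a cap $\{y : \langle x,y \rangle > t\}$ has measure $(1-t^2)^{n/2 + o(n)}$. So the events $r > \rho + \epsilon$ and $|\langle x_0, u \rangle| > \epsilon$ have exponentially small probability. If neither occurs at any step, then
\[
|\langle x_0, x_{j+1} \rangle| ~\le~ (\rho + \epsilon)\, |\langle x_0, x_j \rangle| + \epsilon
\]
for all $j$, and therefore $|\langle x_0, x_j \rangle| < \rho$ for $2 \le j \le 9$. Hence there is $a > 0$ such that, for large $n$ and $3 \le \ell \le 10$, a sequence of $\ell$ independent uniform points forms a cycle with probability at most $\sigma_n^{\ell-1} 2^{-an}$.

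\noi Let $f = 2^{3bn}$, with $b > 0$ so small that $f^9 \le 2^{an}$ and $10 \sigma_n f^{12} \le 1$ for large $n$. Take $N \ge f/\sigma_n$ independent uniform points, and let $\Delta = 10 N \sigma_n$. Apply Markov's inequality to the number of edges and to each of the eight cycle counts. With positive probability the average degree is at most $\Delta$, and for each $3 \le \ell \le 10$ there are at most $10 N (N \sigma_n)^{\ell-1} 2^{-an} \le N (\Delta/f)^{\ell-1}$ cycles of length $\ell$. Theorem~\ref{thm:main} gives $\aqc \ge c\, 2^{3bn/2}/(10 \sigma_n)$, which proves Corollary~\ref{cor:sphere}.

\noi For Corollary~\ref{cor:random}, apply the theorem with $f = \Delta$. It then requires only $N \ge \Delta^{13}$ and at most $N$ cycles of each length up to $10$. In a random $\Delta$-regular graph the expected number of such cycles is bounded as $N \to \infty$, so both lower bounds follow. By Friedman's theorem \cite{Friedman}, with probability tending to $1$ the least eigenvalue is at least $-2\sqrt{\Delta - 1} - o(1) \ge -2\sqrt{\Delta}$. The upper bound follows from Proposition~\ref{pro:upper}.
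\eprf

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent Here is the plan. Order the vertices of the graph, and give each vertex $x$ a value $z_x$ in a prime field $\Fq$. Call $x$ a {\it winner} if $z_x = 0$, and $z_y \ne 0$ for all the earlier neighbors $y$ of $x$. Two winners are never adjacent. We assign to each message a list of about $3q$ vertices, and impose affine equations on the values which force the list to contain a winner. These equations need not have a solution in $\Fq$, but we show that they have a solution in operators.

\noi We need three lemmas, whose proofs are given in Section~\ref{sec:proofs}. The first provides the equations. Call a family of affine functions on $\Fq^r$ {\it pairwise independent} if their linear parts are nonzero and no two of these linear parts are proportional.

\begin{lemma}
\label{lem:local}
Let $q$ be a prime and let $L$ be a set of size $3(q+1)$. Let $S_x$, $x \in L$, be disjoint sets with $x \in S_x$ and $|S_x| - 1 \le \lfloor q/3 \rfloor (q-1)$. Then there is a pairwise independent family of affine functions $h_v$ on $\Fq^8$, indexed by $v \in \bigcup_{x \in L} S_x$, with the following property. For every $w \in \Fq^8$ there is $x \in L$ such that $h_x(w) = 0$, and $h_y(w) \ne 0$ for all $y \in S_x \setminus \{x\}$.
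\end{lemma}

\noi The second lemma provides the lists. The {\it incidence graph} of sets $E_1,\ldots,E_M$ is the bipartite graph which joins an index $i$ to each element of $E_i$.

\begin{lemma}
\label{lem:lists}
Let $G'$ be a graph on $N'$ ordered vertices, with girth at least $11$ and maximal degree at most $f$, where $f \ge 1$. Let $S_x$ consist of $x$ and its earlier neighbors. Let $s$ be a positive integer with $N' \ge 128\, s^5 f^{10}$. Then there are $M \ge N'/(2s)$ disjoint sets of vertices $L_1,\ldots,L_M$, each of size $s$, such that
\begin{itemize}
\item For each $i$, the sets $S_x$, $x \in L_i$, are disjoint.
\item The incidence graph of the sets $E_i = \bigcup_{x \in L_i} S_x$ has girth at least $12$.
\end{itemize}
\end{lemma}

\noi The third lemma solves the equations. It uses the solution groups of \cite{CLS} and a planarity argument from small cancellation theory. The role of planarity for such systems was found in \cite{Arkhipov}. The closest statement we know is in \cite{SZ}, where operator solutions for incidence systems of graphs are obtained from conditions on degree and girth. The lemma may also be seen as an instance of the theory of nonpositively curved complexes of groups \cite{Stallings, BH}. Our proof of it is self-contained.

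\begin{lemma}
\label{lem:glue}
Let $q$ be a prime. Let $E_1,\ldots,E_M$ be finite sets whose incidence graph has girth at least $12$. For each $i$, let $h_{i,v}$, $v \in E_i$, be a pairwise independent family of affine functions on $\Fq^r$. Then there are orthogonal projections $Q_v(a)$ in a tracial algebra, for $v \in \bigcup_i E_i$ and $a \in \Fq$, such that
\begin{itemize}
\item $\sum_a Q_v(a) = I$ for each $v$.
\item For each $i$, the projections $Q_v(a)$ with $v \in E_i$ commute.
\item If $z \in \Fq^{E_i}$ and $\prod_{v \in E_i} Q_v(z_v) \ne 0$, then there is $w \in \Fq^r$ with $z_v = h_{i,v}(w)$ for all $v \in E_i$.
\end{itemize}
\end{lemma}

\noi We turn to the theorem itself. Since $\aqc(G) \ge \alpha(G) \ge N/(2\Delta)$, we may assume that $f$ is larger than a suitable absolute constant.

\noi We first pass to a subgraph without short cycles. Keep each vertex of $G$ independently with probability $p = f/(4\Delta)$. The expected number of vertices is $pN$. The expected sum of degrees is at most $p^2 N \Delta$, so the expected number of vertices of degree larger than $f$ is at most $p^2 N \Delta / f = pN/4$. The expected number of cycles of length at most $10$ is at most
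\[
\sum_{\ell = 3}^{10} p^\ell N (\Delta/f)^{\ell-1} ~\le~ pN \sum_{\ell \ge 3} 4^{-(\ell-1)} ~=~ \frac{pN}{12}.
\]
Delete the vertices of degree larger than $f$, and one vertex from each of these cycles. For some outcome we obtain an induced subgraph $G'$, with girth at least $11$ and maximal degree at most $f$, whose number of vertices is
\[
N' ~\ge~ \frac23\, pN ~=~ \frac{fN}{6\Delta} ~\ge~ \frac{f^{13}}{6}.
\]

\noi Choose a prime $5\sqrt f \le q \le 10 \sqrt f$, and let $s = 3(q+1)$. Then $s \le 33 \sqrt f$ and $\lfloor q/3 \rfloor (q-1) \ge f$. Since $s^5 f^{10} = O(f^{12.5})$ and $f$ is large, Lemma~\ref{lem:lists} applies to $G'$, with any ordering of its vertices. It gives sets $L_i$ and $E_i$, $1 \le i \le M$, with
\[
M ~\ge~ \frac{N'}{2s} ~\ge~ \frac{\sqrt f}{396} \cdot \frac{N}{\Delta}.
\]
For each $i$, apply Lemma~\ref{lem:local} to $L_i$ to get functions $h_{i,v}$, $v \in E_i$. Then apply Lemma~\ref{lem:glue} to get the projections $Q_v(a)$.

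\noi For $z \in \Fq^{E_i}$, let $Q_{i,z} = \prod_{v \in E_i} Q_v(z_v)$. For a fixed $i$, these are mutually orthogonal projections which sum to $I$. If $Q_{i,z} \ne 0$, then by Lemmas~\ref{lem:glue} and~\ref{lem:local} the list $L_i$ contains a winner for $z$. Fix one, and call it $x_i(z)$. For a vertex $x$ of $G$, define
\[
P_{i,x} ~=~ \sum_{z:~ Q_{i,z} \ne 0,~ x_i(z) = x} Q_{i,z}.
\]
These are orthogonal projections, $\sum_x P_{i,x} = I$, and $P_{i,x} = 0$ unless $x \in L_i$.

\noi It remains to check the second condition in (\ref{eq:def}). Let $i \ne j$, $x \in L_i$, and $y \in L_j$. The lists are disjoint, so $x \ne y$. Suppose that $x$ and $y$ are adjacent in $G$, and hence in $G'$. Taking adjoints if needed, we may assume that $y$ is the earlier of the two. Every $z$ with $x_i(z) = x$ has $z_y \ne 0$, so $P_{i,x}\, Q_y(0) = 0$. Every $z$ with $x_j(z) = y$ has $z_y = 0$, so $Q_y(0)\, P_{j,y} = P_{j,y}$. Therefore
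\[
P_{i,x} P_{j,y} ~=~ P_{i,x}\, Q_y(0)\, P_{j,y} ~=~ 0,
\]
and $\aqc(G) \ge M$.
\eprf

\noi It may be useful to see where the gain comes from. If the values $z_x$ were fully independent, a vertex with $f$ earlier neighbors would win with probability $\frac1q \left(1 - \frac1q\right)^f \le \frac1f$, which gives the order of Tur\'an's bound. With values which are only pairwise independent, the zeros among the neighbors can be made to come in groups of about $q$. Then about $q^2$ neighbors can be avoided at the cost of a constant factor. By Lemma~\ref{lem:glue}, pairwise independence is all that operators require when there are no short cycles. Pairwise independence plays a similar role in sum-of-squares lower bounds for constraint satisfaction problems \cite{BCK}.

\section{Proofs of the remaining claims}
\label{sec:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:local}}

\noindent Write $w = (a, b, u_1, u'_1, u_2, u'_2, u_3, u'_3)$. Split $L$ into three parts $L^1, L^2, L^3$ of size $q+1$. As $x$ runs over $L^j$, let $h_x$ run over the $q+1$ linear functions $u'_j$ and $u_j + \kappa u'_j$, $\kappa \in \Fq$. For every $w$ and every $j$, at least one of these functions vanishes at $w$.

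\noi Let $A_1, A_2, A_3$ be disjoint subsets of $\Fq$ of size $\lfloor q/3 \rfloor$. For $x \in L^j$, assign distinct pairs $(t,\mu) \in A_j \times (\Fq \setminus \{0\})$ to the elements $y \in S_x \setminus \{x\}$, and set
\[
h_y(w) ~=~ t^2 + a t + b + \mu\, h_x(w).
\]

\noi The functions $h_x$, $x \in L$, are nonzero, no two of them are proportional, and they do not involve $b$. In each $h_y$ the coefficient of $b$ is $1$, so its linear part is not proportional to any $h_x$. For the same reason, the linear parts of $h_y$ and $h_{y'}$ can be proportional only if they are equal. This means $t = t'$ and $\mu h_x = \mu' h_{x'}$, so that $x = x'$, $\mu = \mu'$, and $y = y'$. Thus the family is pairwise independent.

\noi Given $w$, the polynomial $t^2 + at + b$ has at most two roots, so some $A_j$ contains none of them. Take $x \in L^j$ with $h_x(w) = 0$. Then $h_y(w) = t^2 + at + b \ne 0$ for all $y \in S_x \setminus \{x\}$.
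\eprf

\subsubsection*{Proof of Lemma~\ref{lem:lists}}

\noindent Let $T$ be the bipartite graph with a left vertex $\hat x$ and a right vertex $x$ for each vertex $x$ of $G'$, in which $\hat x$ is joined to the elements of $S_x$. Its degrees are at most $f+1$. Its edges are the matching edges $\hat x x$, and one further edge for each edge of $G'$. The non-matching edges of a cycle in $T$ form a nonempty closed walk in $G'$ without repeated edges. Hence $T$ has no cycles of length at most $10$.

\noi We build the lists one at a time. At each step we choose $s$ unused left vertices whose pairwise distances in the current graph are larger than $10$. We take them as the next list, and merge them into one left vertex, which is regarded as used. This creates no double edges and no cycles of length at most $10$, since either would come from a path of length at most $10$ between two of the chosen vertices. In particular, the sets $S_x$ within a list are disjoint. The incidence graph of the sets $E_i$ is a subgraph of the final graph. Being bipartite, it has girth at least $12$.

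\noi Throughout the process, right vertices and unused left vertices have degree at most $f+1 \le 2f$, and merged vertices have degree at most $2sf$. So the number of left vertices within distance $10$ of an unused left vertex is at most
\[
1 + 2f^2 \sum_{j=0}^4 \left(2 s f^2\right)^j ~\le~ 64\, s^4 f^{10}.
\]
Hence a list can be chosen greedily as long as at least $N'/2 \ge 64\, s^5 f^{10}$ unused left vertices remain. This gives at least $N'/(2s)$ lists.
\eprf

\subsubsection*{Proof of Lemma~\ref{lem:glue}}

\noindent We first show that no contradiction can be derived from the equations in a planar way. A {\it picture} is a finite planar bipartite multigraph with the following data. Each left vertex is labelled by an index $i$, and each right vertex by an element $v$. Labels may repeat. An edge may join vertices labelled $i$ and $v$ only if $v \in E_i$. Each edge $e$ has a weight $\gamma(e) \in \Fq$, and we write $v(e)$ for the label of its right end. We require that
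\begin{itemize}
\item At each right vertex, the weights of the edges sum to $0$.
\item At each left vertex, with label $i$, the sum of the functions $\gamma(e)\, h_{i,v(e)}$ over its edges is a constant function.
\end{itemize}
The {\it value} of the picture is the sum of these constants over all left vertices.

\noi {\it Step 1: Every picture has value $0$.} Suppose not, and take a picture of nonzero value with the smallest total number of vertices and edges. It is connected, since the value is additive over components, and it has at least one edge. It has no edge of weight $0$, since such an edge could be deleted. It has no parallel edges, since these could be replaced by one edge with the sum of their weights. Fix a drawing of it in the plane. No face contains two distinct vertices with the same label, since identifying them inside the face would give a smaller picture of the same value. It follows that two distinct edges which are consecutive around a vertex lead to vertices with different labels.

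\noi A right vertex has degree at least $2$, since its weights are nonzero and sum to $0$. A left vertex has degree at least $3$. Indeed, by pairwise independence, a combination with nonzero coefficients of one or two distinct members of the family $h_{i,v}$ is not constant. Since all degrees are at least $2$, consecutive edges on the boundary walk of a face are distinct. So the labels along this walk form a closed non-backtracking walk in the incidence graph. Such a walk contains a cycle, and hence each face has length at least $12$.

\noi Let the picture have $k$ edges. Then it has at most $k/2$ right vertices, at most $k/3$ left vertices, and at most $2k/12$ faces. Euler's formula gives
\[
2 ~\le~ \frac k2 + \frac k3 - k + \frac k6 ~=~ 0,
\]
a contradiction.

\noi {\it Step 2: The group.} Let $F$ be the free group with generators $g_v$, $v \in \bigcup_i E_i$. A {\it relation} is a triple $(i, W, \chi)$, where $W$ is a word in the letters $g_v^{\pm 1}$, $v \in E_i$, whose exponent sums $\gamma_v$ satisfy $\sum_v \gamma_v h_{i,v} \equiv \chi$ for the constant $\chi \in \Fq$. If $(i,W,\chi)$ is a relation, then so is $(i, W^{-1}, -\chi)$. Let $J$ generate a cyclic group of order $q$. Let $\Gamma$ be the quotient of $F \times \langle J \rangle$ by the normal subgroup generated by the elements $W J^{-\chi}$, over all relations.

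\noi We claim that $J \ne 1$ in $\Gamma$. Otherwise, there are relations $(i_k, W_k, \chi_k)$ and words $Y_k$, such that $\prod_k Y_k W_k Y_k^{-1} = 1$ in $F$ and $\sum_k \chi_k \ne 0$. Write the letters of this product, without cancelling, along a horizontal line. Free reduction matches each letter with an inverse letter, and this matching can be drawn by disjoint arcs above the line. Below the line, join each letter of $Y_k$ to its mirror image in $Y_k^{-1}$, using nested arcs. Inside the innermost of these arcs, place a left vertex labelled $i_k$ and join it to the letters of $W_k$. The whole drawing has no crossings.

\noi The arcs combine into closed curves, which we discard, and paths whose two ends are letters of the words $W_k$. Such a path starts and ends with an upper arc, so it has an odd number of arcs. Each arc joins a letter to an inverse letter. Hence the ends of the path are $g_v$ and $g_v^{-1}$, for some $v$. Place a right vertex labelled $v$ on the path. This yields two edges from it to left vertices, to which we give the weights $1$ and $-1$, according to the exponents at the two ends. The result is a picture of value $\sum_k \chi_k \ne 0$, contradicting Step~1. Since $q$ is prime, $J$ is a central element of order $q$ in $\Gamma$.

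\noi {\it Step 3: The projections.} Let the group algebra $\mathbb{C}[\Gamma]$ act on $\ell^2(\Gamma)$ by left multiplication, and let $\tau_0(X)$ be the coefficient of the identity in $X$. This is a tracial algebra. Let $\omega = e^{2\pi \sqrt{-1}/q}$ and $\Pi = \frac1q \sum_{k=0}^{q-1} \omega^{-k} J^k$. Then $\Pi$ is a central orthogonal projection with $J \Pi = \omega \Pi$, and $\tau_0(\Pi) = 1/q$ by Step~2. So $\Pi \cdot \mathbb{C}[\Gamma]$, acting on the range of $\Pi$, is a tracial algebra with identity $I = \Pi$ and $\tau = q \tau_0$.

\noi Let $U_v = \Pi g_v$. The word $g_v^q$, and the commutator of $g_u$ and $g_v$ for $u, v \in E_i$, give relations with $\chi = 0$. Hence the $U_v$ are unitaries with $U_v^q = I$, and those with $v \in E_i$ commute. Let $Q_v(a) = \frac1q \sum_{k=0}^{q-1} \omega^{-ak} U_v^k$ be the projection on the $\omega^a$-eigenspace of $U_v$. The first two claims of the lemma follow.

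\noi For the third, suppose that $Q = \prod_{v \in E_i} Q_v(z_v) \ne 0$. Whenever $\sum_v \gamma_v h_{i,v} \equiv \chi$, we have $\prod_v U_v^{\gamma_v} = \omega^{\chi} I$. Multiplying by $Q$ gives $\sum_v \gamma_v z_v = \chi$. So $z$ satisfies every affine equation which holds on the affine subspace $\left\{ (h_{i,v}(w))_{v \in E_i} : w \in \Fq^r \right\}$, and therefore it lies in this subspace.
\eprf

\subsubsection*{Proof of Proposition~\ref{pro:upper}}

\noindent Given an assisted independent set of size $M$, let $P_x = \sum_i P_{i,x}$. By (\ref{eq:def}), these are orthogonal projections, $P_x P_y = 0$ for adjacent $x$ and $y$, and $\sum_x P_x = M \cdot I$. Let $Z(x,y) = \tau(P_x P_y)$. The matrix $Z$ is a Gram matrix, so it is positive semidefinite. Its entries are nonnegative, since $Z(x,y) = \tau\left((P_x P_y)^* P_x P_y\right)$. It vanishes on the edges, its trace is $M$, and the sum of its entries is $M^2$.

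\noi For the first claim, let $A$ be the adjacency matrix of the cube, and normalize the Fourier transform so that $\widehat{K}(0)$ is the average of $K$. The proof of Theorem~1.1 in \cite{Sam26} constructs positive semidefinite $m \times m$ matrices ${\cal F}(S)$, $S \in B$, of rank at most $1$, which sum to the identity. It shows that
\[
K(x) ~=~ \tr\left( \Big( \sum_{S \in B} (-1)^{\langle x, S \rangle} {\cal F}(S) \Big)^2 \right)
\]
satisfies $K \ge 0$, $K(0) = m$, $\widehat K \ge 0$, and $A \widehat K \ge \frac{\lambda^2}{\lambda_1} \widehat K$. By Parseval's identity and the Cauchy--Schwarz inequality, $\widehat K(0) = \sum_{S \in B} \left(\tr\, {\cal F}(S)\right)^2 \ge m^2/|B|$. The function $g(x) = (2d - 2|x|) K(x)$ is nonpositive for $|x| \ge d$, and $\widehat g = A \widehat K - (n-2d) \widehat K \ge \widehat K \ge 0$. Hence
\[
\frac{m^2}{|B|} \cdot M^2 ~\le~ \widehat g(0)\, M^2 ~\le~ \sum_{x,y} Z(x,y)\, g(x+y) ~\le~ g(0)\, M ~=~ 2dm \cdot M.
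\]
The second inequality uses that $Z$ is positive semidefinite. The third uses that $Z$ is nonnegative and vanishes when $0 < |x+y| < d$.

\noi For the second claim, let $A_G$ be the adjacency matrix of $G$, and let $\mathbf{1}$ be the all-ones vector. The matrix $A_G + \lambda I - \frac{\Delta + \lambda}{N}\, \mathbf{1} \mathbf{1}^t$ is positive semidefinite. The trace of its product with $Z$ is $\lambda M - \frac{\Delta + \lambda}{N} M^2$, which is therefore nonnegative.
\eprf

\end{document}
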